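# Uncertainty Principles by Expanding a Square

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We derive the Donoho–Stark uncertainty principles for supports and for $L_2$-concentration by expanding one square. For a nonzero sequence of length $N$, the product of the time and frequency support sizes exceeds $N$ by an explicit sum of squares. For a function of unit norm that is $\varepsilon_T$-concentrated on a measurable set $T$, with Fourier transform $\varepsilon_W$-concentrated on a measurable set $W$, the same square and one triangle inequality give $|T||W|\ge 1-(\varepsilon_T+\varepsilon_W)^2$. This contains the original bound $(1-\varepsilon_T-\varepsilon_W)^2$ throughout its range $\varepsilon_T+\varepsilon_W\le1$. The only fact of Fourier analysis required is Parseval's identity.

**Key words.** uncertainty principle, concentration, sum of squares, bandlimiting, extremal sequences

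**AMS subject classifications.** 42A38, 94A12

## 1. Introduction

A signal confined to a small set of times must occupy a large set of frequencies. Donoho and Stark (1987) made this precise for arbitrary measurable sets. Their main result, Theorem 2 of that paper, concerns a function $f$ of unit $L_2$-norm. If $f$ has norm at most $\varepsilon_T$ off $T$, if $\hat f$ has norm at most $\varepsilon_W$ off $W$, and if $\varepsilon_T+\varepsilon_W\le1$, then

$$|T|\,|W|\ \ge\ (1-\varepsilon_T-\varepsilon_W)^2 . \tag{1.1}$$

Their Theorem 1 is a discrete companion. If a nonzero sequence of length $N$ has $N_t$ nonzero entries and its discrete Fourier transform has $N_w$, then

$$N_t\,N_w\ \ge\ N. \tag{1.2}$$

The original proof of (1.1), like the textbook one (Gröchenig, 2001), composes two projections and computes a Hilbert–Schmidt norm. The original proof of (1.2) uses a Vandermonde matrix. The shortest proofs known to us replace these devices by a chain of comparisons among the $L_1$, $L_2$ and $L_\infty$ norms, a method surveyed by Wigderson and Wigderson (2021).

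Here that chain is replaced by an identity. We compute the squared distance, on $T\times W$, from the Fourier kernel to a function of time multiplied by a function of frequency. Inequality (1.2) is exactly the statement that this quantity is nonnegative. One triangle inequality more gives, under the hypotheses of (1.1),

$$|T|\,|W|\ \ge\ 1-(\varepsilon_T+\varepsilon_W)^2, \tag{1.3}$$

which is strictly stronger when $0<\varepsilon_T+\varepsilon_W<1$.

The norm-comparison proof of (1.1) already occupies only a few lines, and ours is not shorter on the page. It is simpler in what it uses: two estimates in one norm take the place of five estimates in three norms. The stronger bound (1.3) and the equality condition for (1.2) come from the same calculation. Both can be obtained from earlier work, so our contribution is the proof.

Section 2 proves (1.2), and section 3 proves (1.3) and (1.1). Each can be read without the other. Section 4 deduces stable recovery of missing data, and section 5 treats sharpness. Section 6 compares the argument with its predecessors. Appendix A finds the sequences attaining (1.2).

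## 2. The Principle in Discrete Time

For a complex sequence $(x_t)$ indexed by the integers modulo $N$, put

$$\hat x_w=\frac1{\sqrt N}\sum_{t=0}^{N-1}x_t\,e^{-2\pi i wt/N}.$$

Parseval's identity reads $\sum|\hat x_w|^2=\sum|x_t|^2$. Let $T$ and $W$ be the supports of $x$ and $\hat x$, with $N_t$ and $N_w$ elements.

**Theorem 1.** *If $x\neq0$, then $N_tN_w\ge N$.*

**Proof.** Scale $x$ so that $\sum|x_t|^2=1$. Then

$$\sum_{w\in W}\sum_{t\in T}\Bigl|e^{2\pi i wt/N}-\sqrt N\,x_t\,\overline{\hat x_w}\Bigr|^2\;=\;N_tN_w-N. \tag{2.1}$$

Indeed, the squared moduli of the two terms add up to $N_tN_w$ and to $N$. The cross terms, summed first in $t$, give $-2N\sum|\hat x_w|^2=-2N$. □

## 3. The Principle in Continuous Time

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbf R)$, and $1_T$ for the indicator of a set $T$. The Fourier transform is a linear map on $L_2$ satisfying Parseval's identity $\|\hat f\|=\|f\|$. When $f$ is also integrable,

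$$\hat f(\omega)=\int f(t)\,e^{-2\pi i\omega t}\,dt .$$

Call $f$ *$\varepsilon$-concentrated* on $T$ if $\|f-1_Tf\|\le\varepsilon$. Donoho and Stark ask instead that $\|f-u\|\le\varepsilon$ for some $u$ vanishing off $T$. The two conditions agree, because $f-u=f$ off $T$. We use the convention $0\cdot\infty=0$.

**Theorem 2.** *Let $\|f\|=1$. Suppose that $f$ is $\varepsilon_T$-concentrated on a measurable set $T$, and that $\hat f$ is $\varepsilon_W$-concentrated on a measurable set $W$. Then*

$$|T|\,|W|\ \ge\ 1-(\varepsilon_T+\varepsilon_W)^2. \tag{3.1}$$

*In particular, (1.1) holds whenever $\varepsilon_T+\varepsilon_W\le1$.*

The last assertion follows from $1-\varepsilon^2\ge(1-\varepsilon)^2$ for $0\le\varepsilon\le1$. Its restriction is tacit in the original statement and cannot be dropped: take $T$ and $W$ empty and $\varepsilon_T=\varepsilon_W=1$.

**Proof.** We may assume $\varepsilon_T+\varepsilon_W<1$. Then $1_Tf$ and $1_W\hat f$ are nonzero, so $|T|$ and $|W|$ are positive, and we may assume that both are finite.

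Write $1_Tf=ag$ with $\|g\|=1$ and $0<a\le1$, and put $h=a1_W\hat f$. Since $f$ and $g$ are unit vectors, $\|g-af\|=\|f-ag\|$: each has square $1-2a\operatorname{Re}\langle f,g\rangle+a^2$. By the triangle inequality and Parseval's identity,

$$\|\hat g-h\|\ \le\ \|g-af\|+a\|\hat f-1_W\hat f\|\ \le\ \varepsilon_T+\varepsilon_W. \tag{3.2}$$

The $L_2$ functions $g$ and $h$ vanish off $T$ and $W$ respectively, so they are integrable. Expand the following square, integrate first in $t$, and use $\|g\|=\|\hat g\|=1$:

$$\begin{aligned}
0\ &\le\ \int_W\!\int_T\Bigl|e^{2\pi i\omega t}-g(t)\,\overline{h(\omega)}\Bigr|^2dt\,d\omega\\
&=\ |T||W|-2\operatorname{Re}\langle\hat g,h\rangle+\|h\|^2\\
&=\ |T||W|-1+\|\hat g-h\|^2 .
\end{aligned} \tag{3.3}$$

Inserting (3.2) gives (3.1). □

For sequences, measure concentration in the Euclidean norm and let $|T|$ and $|W|$ denote cardinalities. The next statement contains Theorem 3 of Donoho and Stark, again in the range $\varepsilon_T+\varepsilon_W\le1$.

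**Theorem 3.** *Let $x$ be a sequence of length $N$ and unit norm. If $x$ is $\varepsilon_T$-concentrated on $T$ and $\hat x$ is $\varepsilon_W$-concentrated on $W$, then*

$$|T|\,|W|\ \ge\ N\bigl(1-(\varepsilon_T+\varepsilon_W)^2\bigr). \tag{3.4}$$

**Proof.** Repeat the preceding proof with sums for integrals and with the kernel $N^{-1/2}e^{2\pi iwt/N}$. The only change is that $|T||W|$ in (3.3) becomes $|T||W|/N$. □

## 4. Restoring Missing Data

To restore missing segments of a signal, Donoho and Stark use an operator bound from inside their proof, their (3.5). It says that a function bandlimited to $W$ has at most the fraction $|T||W|$ of its energy on $T$. Dispensing with operators does not lose this bound, since it is the case $\varepsilon_W=0$ of (3.1).

Let $B_2(W)$ be the closed subspace of $L_2$ consisting of the functions whose transforms vanish off $W$.

**Corollary 1.** *Let $T$ and $W$ have finite measure, with $|T||W|<1$. Every $s\in B_2(W)$ satisfies*

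$$\|1_{T^c}s\|^2\ \ge\ (1-|T||W|)\,\|s\|^2. \tag{4.1}$$

*Moreover, there is a linear map $Q$ such that, for all $s\in B_2(W)$ and $n\in L_2$, the data $r=1_{T^c}s+n$ satisfy*

$$\|s-Qr\|\ \le\ (1-|T||W|)^{-1/2}\,\|n\|.$$

**Proof.** For (4.1), take $\|s\|=1$ and apply Theorem 2 with $\varepsilon_T=\|1_{T^c}s\|$ and $\varepsilon_W=0$. The map $s\mapsto1_{T^c}s$ on $B_2(W)$ therefore has closed range, and an inverse on that range of norm at most $(1-|T||W|)^{-1/2}$. Let $Q$ be orthogonal projection onto the range, followed by this inverse. Then $s-Qr=-Qn$. □

This is the usual least-squares argument. Since $(1-|T||W|)^{-1/2}\le(1-\sqrt{|T||W|})^{-1}$, it gives Theorem 4 of Donoho and Stark.

## 5. Sharpness

Let $x$ be the unit spike at $0$, let $T=\{0\}$, and let $W$ consist of any $k$ frequencies. Every $\hat x_w$ equals $N^{-1/2}$, so we may take $\varepsilon_T=0$ and $\varepsilon_W=\sqrt{1-k/N}$. Both sides of (3.4) then equal $k$.

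As $k$ and $N$ vary, these values of $\varepsilon_W$ are dense in $[0,1]$. Hence, on that interval, $1-\varepsilon^2$ is the largest continuous function of $\varepsilon=\varepsilon_T+\varepsilon_W$ that bounds $|T||W|/N$ from below for all $N$. Better bounds exist if the two errors are kept separate (section 6c). We make no claim of sharpness in continuous time.

## 6. Discussion

**a.** The simplest earlier proof of (1.1) that we know runs as follows. With $u=1_Tf$,

$$1-\varepsilon_W\ \le\ \|1_W\hat f\|\ \le\ \|1_W\hat u\|+\varepsilon_T,$$

$$\|1_W\hat u\|\ \le\ |W|^{1/2}\|\hat u\|_\infty\ \le\ |W|^{1/2}\|u\|_1\ \le\ (|T||W|)^{1/2}.$$

We regard it as folklore. The estimates in the second line already occur in the proof of Theorem 12 of Donoho and Stark. Wigderson and Wigderson (2021) trace the general method to Williams (1979), and Iosevich and Mayeli (2023, section 3.1) give a version for exact supports.

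This proof and ours both use Parseval's identity and the fact that truncation does not increase a norm. Beyond these, the proof above needs two triangle inequalities, a bound for an integral by a supremum, the $L_1$–$L_\infty$ bound for the transform, and the Cauchy–Schwarz inequality. Ours needs one triangle inequality and the nonnegativity of a square, at the price of normalizing $1_Tf$. Likewise, the usual short proof of (1.2) applies two estimates to each of $x$ and $\hat x$ (Wigderson and Wigderson, 2021, Theorems 2.1 and 3.2), while (2.1) is a single equation.

**b.** Expanding a square is a classical way to prove the Cauchy–Schwarz inequality. Measuring the distance from a kernel to a product of two functions goes back to Schmidt (1907). The term $|T||W|$ in (3.3) is the squared Hilbert–Schmidt norm found by Donoho and Stark, which appears here as the integral of the constant $1$.

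The closest antecedents of (2.1) are in Elad and Bruckstein (2002) and De Bièvre (2021). These authors start from a double sum equal to $1$ and estimate the moduli of its terms. In our setting the terms are

$$K_{tw}=N^{-1/2}\,x_t\,\overline{\hat x_w}\,e^{-2\pi iwt/N},$$

the Kirkwood–Dirac distribution of $x$. De Bièvre also observes that equality in (1.2) forces $K\ge0$. In this notation, (2.1) says that $N_tN_w-N=\sum_{T\times W}|1-NK_{tw}|^2$. We have not seen (2.1) or (3.3) used to prove these principles, though identities this elementary may well have been noticed before.

**c.** The improvement from (1.1) to (1.3) also follows from the angle inequality of Landau and Pollak (1961), combined with the operator bound of Donoho and Stark; see also Fuchs (1954). Ayoush (2026, Lemma 4.7) writes out this argument in finite dimensions. Under the hypotheses of Theorem 3, it gives

$$|T||W|/N\ \ge\ \cos^2(\arcsin\varepsilon_T+\arcsin\varepsilon_W)$$

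when $\varepsilon_T,\varepsilon_W\le1$ and the two angles sum to at most $\pi/2$. This is at least as strong as (3.4), because $\sin(\theta+\phi)\le\sin\theta+\sin\phi$ for such angles. The normalized truncation $g$ belongs to that circle of ideas. The symmetry $\|g-af\|=\|f-ag\|$ lets us use it without spherical geometry.

## 7. Conclusion

The Donoho–Stark principles for supports and for $L_2$-concentration follow from Parseval's identity and one nonnegative square. Exact supports require nothing else, and approximate concentration requires one triangle inequality. The resulting bound is strong enough to yield stable recovery directly when $|T||W|<1$.

## Appendix A: The Extremal Sequences

The following classification is Theorem 13 of Donoho and Stark. We read it off from (2.1).

**Theorem 4.** *A nonzero sequence of length $N$ satisfies $N_tN_w=N$ if and only if*

$$x_t=c\,e^{2\pi i\omega t/N}\,1_{\tau+H}(t)$$

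*for some $c\ne0$, some integers $\tau$ and $\omega$, and some subgroup $H$ of the integers modulo $N$.*

**Proof.** A subgroup $H$ consists of the multiples of a divisor $d$ of $N$. The set

$$H^\perp=\{w: e^{2\pi iwt/N}=1\text{ for all }t\in H\}$$

then consists of the multiples of $N/d$, so $|H||H^\perp|=N$. If $x$ has the stated form, summing a geometric series shows that $\hat x$ has support $\omega+H^\perp$. Thus $N_tN_w=N$.

Conversely, suppose $N_tN_w=N$. Scale $x$ to unit norm, and let $T$ and $W$ be the supports of $x$ and $\hat x$. Every term of (2.1) vanishes:

$$\sqrt N\,x_t\,\overline{\hat x_w}=e^{2\pi iwt/N}\qquad(t\in T,\ w\in W). \tag{A.1}$$

Fix $\tau\in T$ and $\omega\in W$. Multiply the equations for $(t,w)$ and $(\tau,\omega)$, and divide by those for $(t,\omega)$ and $(\tau,w)$. This gives

$$e^{2\pi i(w-\omega)(t-\tau)/N}=1\qquad(t\in T,\ w\in W).$$

If $H$ is the subgroup generated by $T-\tau$, it follows that $W-\omega\subset H^\perp$. Hence $N=N_tN_w\le|H||H^\perp|=N$, which forces $T=\tau+H$. Setting $w=\omega$ in (A.1) gives the stated form of $x$. □
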